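# Exact Label Propagation on Sparse Graphs Is a Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation gives each data point the label with the largest score in $(\mathbf I-\alpha\mathbf S)^{-1}\mathbf Y$. Fujiwara and Irie (2014) showed how to obtain exactly these labels on a $k$-NN graph. This paper determines what the labels are. We draw $n$ points from a smooth density $p$ on a $d$-dimensional manifold and fix $k$ at any sufficiently large value, so the graph has $O(n)$ edges. On the giant component, we prove that the logarithm of every entry of the inverse matrix is proportional to the geodesic distance with length element $p^{1/d}ds$, up to a sublinear error that is uniform in $\alpha$. With $m$ labeled points, the optimal solution therefore copies the nearest label at almost all nodes once $1-\alpha$ exceeds $(m/n)^{2/d}$ by a polylogarithmic factor. This threshold is sharp up to such factors. For fixed $\alpha$, it follows that about $(n/m)^{1/d}$ iterations determine almost all labels, that the method is inconsistent under label noise, and that it can give one label to two well separated clusters.

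## 1. Introduction

Label propagation (Zhou et al., 2003) is among the most widely used methods of semi-supervised learning. It builds a neighborhood graph on the data, spreads the known labels along the edges with a damping factor $\alpha$, and outputs the label of highest score at each node. Our aim is to identify this output when the data set is large.

Fujiwara and Irie (2014) stressed that the labels matter more than the scores. In their experiments, a power method stopped at a small residual disagreed with the optimal solution on up to 28% of the nodes. They gave an algorithm that certifies the optimal labels after $t$ iterations. Their setting is the usual one in practice: a $k$-NN graph with $O(n)$ edges, $\alpha=0.99$, and few labeled points. Their case for exact labels rests on two unproved expectations. One is that the optimal solution follows the structure of the data more successfully as points are added. The other is that $t$ is much smaller than $n$.

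Existing large-sample theory does not decide either expectation. Analyses of Laplacian learning (Nadler et al., 2009; Calder et al., 2020; 2023) replace the graph by a differential operator and let the degrees grow. They also control additive errors. When $\alpha$ is fixed and labels are few, almost all scores are smaller than every inverse power of $n$, so such bounds cannot tell which score is largest.

We give an estimate of every individual score, valid for fixed $k$. Let $r(u,v)$ be $\sqrt{1-\alpha}$ times the geodesic distance with length element $(np)^{1/d}ds$. We show that a single rate $\gamma$, bounded above and below by powers of $\log n$, satisfies

$$\bigl|\log (\mathbf I-\alpha\mathbf S)^{-1}_{uv}+\gamma\, r(u,v)\bigr|\le (1+r(u,v))^{11/12}\log^C n$$

for all nodes $u,v$ of the giant component, with high probability. This covers the whole range $1/2\le\alpha\le1-n^{-2/d}$. With $m$ labeled points, the labels are governed by

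$$\xi=\sqrt{1-\alpha}\,(n/m)^{1/d}.$$

Up to logarithmic factors, there are two regimes.

- If $\xi\gg1$, the optimal solution is the geodesic nearest neighbor rule. If $m$ is also large, it is the ordinary Euclidean nearest neighbor rule. The unlabeled points then matter, asymptotically, only in deciding which nodes lie in the giant component.
- If $m^{-1/d}\ll\xi\ll1$, the optimal solution attains the Bayes risk on the giant component.

Every fixed $\alpha$ eventually falls in the first regime as unlabeled points are added.

The closest earlier results concern graph distances. Alamgir and von Luxburg (2012) found the metric $p^{1/d}ds$ as the limit of hop distance when $k\gg\log n$, and observed that it harms distance-based classifiers. Hashimoto et al. (2015) studied the Laplace transform of hitting times, which is essentially our quantity. They treated polynomially growing degrees and the two extremes $\alpha\to0$ and damping on the diffusive time scale. At bounded degree, Dubin et al. (2026) proved convergence of hop distance in random geometric graphs on manifolds, and Armstrong and Venkatraman (2023) proved quantitative homogenization for uniform Poisson clouds. The link between resolvents and geodesics goes back to Varadhan (1967), and decay rates in stationary random media to Sznitman (1998) and Zerner (1998). From Euclidean first-passage percolation we borrow the combination of isotropy with concentration (Howard & Newman, 2001) and the passage to a density-weighted metric (Hwang et al., 2016). To our knowledge, neither the score estimate at fixed $k$ nor the nearest neighbor law for label propagation was known.

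Section 2 describes the model. Section 3 proves the main theorems. Section 4 applies them to efficiency and effectiveness, and Section 5 concludes.

## 2. Preliminary

Table 1 collects the notation.

*Table 1. Main symbols.*

| Symbol | Definition |
|---|---|
| $n,\ m,\ d$ | Number of points, number of labeled points, dimension |
| $\mathbb X,\ \mathbb V$ | Point set, giant component |
| $\mathbf G$ | Inverse matrix $(\mathbf I-\alpha\mathbf S)^{-1}$ |
| $\rho$ | Geodesic distance with length element $(np)^{1/d}ds$ |
| $\ell,\ r$ | Length scale $(1-\alpha)^{-1/2}$, rescaled distance $\rho/\ell$ |
| $\Theta$ | Rescaled size of the manifold, $n^{1/d}/\ell$ |
| $L,\ \Lambda$ | $\log^4n$, an unspecified power of $\log n$ |

Let $\mathcal M$ be a compact connected smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge2$. The points $x_1,\dots,x_n$ are independent with a smooth positive density $p$ on $\mathcal M$. The first $m$ are labeled.

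Each point $u$ *selects* its $k$ nearest points in the Euclidean norm $\|\cdot\|$ and gives a selected point $v$ the weight $\exp(-\|u-v\|^2/2\sigma_u^2)$. Two points are adjacent if either selects the other, and $W_{uv}$ is the larger weight given. Fix $\sigma\in(0,\infty]$. We allow either a global bandwidth $\sigma_u=\sigma$, or local scaling in the spirit of Zelnik-Manor and Perona (2004), where $\sigma_u$ is $\sigma$ times the distance from $u$ to its $k$-th neighbor. In both cases the weights lie in $[w_0,1]$ for a constant $w_0>0$. We fix $k\ge k_0$, where $k_0$ depends only on $d$, and also on $\sigma$ under local scaling.

Let $\mathbf D$ be the diagonal matrix of degrees $D_u=\sum_vW_{uv}$, and let $\mathbf S=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$. Put $Y_{vj}=1$ if $v$ is given label $j$, and $Y_{vj}=0$ otherwise. The optimal scores and labels are

$$\mathbf F=\mathbf G\mathbf Y,\qquad \hat y(u)=\arg\max_jF_{uj}.\tag{1}$$

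We assume that $1/2\le\alpha\le1-n^{-2/d}$ and that $n$ is large. Positive constants $c,C$ may depend on the fixed data of the model, but not on $n,m,\alpha$. The symbol $\Lambda$ means $\log^Cn$, where $C$ may change between occurrences. A probability is *negligible* if it is at most $e^{-c\log^2n}$, and "w.h.p." means outside an event of negligible probability.

The space $(\mathcal M,\rho)$ is a fixed compact Riemannian manifold dilated by $n^{1/d}$. It has volume $n$, and the sample is uniform on it. Balls $B(x,t)$ and volumes refer to $\rho$. A ball of radius $t$ at most the diameter has volume of order $t^d$, and its boundary has area $O(t^{d-1})$.

Every ball $B(o,cn^{1/d})$ has a volume-preserving chart. To obtain it, take normal coordinates and replace the first coordinate by the integral of the volume density along that coordinate. Write $|x-y|$ for distance in this chart. For $x,y\in B(o,t)$, smoothness gives

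$$\frac{\rho(x,y)}{|x-y|}=1+O(t/n^{1/d}),\qquad \frac{(np(o))^{1/d}\|x-y\|}{|x-y|}=1+O(t/n^{1/d}).\tag{2}$$

We also use a *sphere model*. Here the space is the round $d$-sphere of volume $n$, the metric $\rho$ is its geodesic distance, and each point selects its $k$ nearest points in $\rho$. The weight given by $u$ to $v$ is

$$\exp\bigl(-\tau\rho(u,v)^2/\rho_u^2\bigr),\tag{3}$$

where $\rho_u$ is the largest distance from $u$ to a point it selects. We take $\tau=0$ for a global bandwidth and $\tau=1/(2\sigma^2)$ for local scaling.

Until Section 3.6, $\mathbb X$ is a Poisson process of unit intensity. Conditioning on $|\mathbb X|=n$ multiplies probabilities by $O(\sqrt n)$, so w.h.p. statements transfer to the sample of size $n$.

## 3. Proposed analysis

Section 3.1 outlines the argument. Sections 3.2 to 3.5 prove the lemmas, of which Lemmas 1 to 7 apply both to $\mathcal M$ and to the sphere. Section 3.6 contains the theorems.

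### 3.1. Ideas

At fixed $k$, the neighborhood of a node stays random as $n$ grows, and we have no formula for the rate at which scores decay. To compare labels, however, it suffices to know that the rate is the same at every place and in every direction.

We show this in three steps. First, $-\log G_{uv}$ behaves like a path metric at the scale $\ell$, with only logarithmic losses however close $\alpha$ is to 1. Second, on the sphere, concentration and symmetry force this metric to be nearly proportional to distance. Third, we turn a patch of the sphere into a patch of $\mathcal M$, one small cell at a time. Many edges may change in this process. An entropy identity bounds the sum of their influences.

### 3.2. Regular point sets

We need estimates that hold for all slightly perturbed $k$-NN graphs at once.

**Definition 1 (Admissible graph)** *A graph on $\mathbb X$ is admissible if its weights lie in $[w_0,1]$ and its edges arise by letting each point $u$ select $k$ others, such that $\rho(u,v)\le(1+L^{-2})\rho(u,w)$ whenever $v$ is selected and $w\ne u$ is not.*

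**Definition 2 (Regular set)** *The set $\mathbb X$ is regular if the following hold.*

1. *Every ball of radius $L/10$ has more than $k$ points, and every ball of radius $L$ has at most $L^{d+1}$ points.*
2. *Every admissible graph has a component $\mathbb V$ that meets every ball of radius $L$. Any $u,v\in\mathbb V$ are joined by a path of at most $L^{d+2}(1+\rho(u,v))$ edges. All other components have diameter at most $2L$.*

Under condition 1, edges have length at most $L$, and a ball of radius $t\ge1$ meets at most $\Lambda t^d$ edges. By (2), the graph of Section 2 is then admissible.

Consider a chart region in which the errors in (2) are at most $L^{-2}$. Tile it by cubic *cells* of volume $\kappa k$, where $\kappa=\frac12(40d+1)^{-d}$. Distance between cells is the $\ell^\infty$ distance of their indices. A cell is *good* if it has between $\kappa k/2$ and $2\kappa k$ points, and *bad* otherwise. Cells are bad independently, with probability $q\le2e^{-\kappa k/10}$. A cell is *safe* if all cells within distance $K$ are good, where $K\ge20d$ is a large integer depending only on $d$.

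**Lemma 1 (Safe cells)** *Take an admissible graph whose edges have $\rho$-length at most $L$. With chart lengths measured in cell sides:*

1. *A point in a safe cell selects every point within distance $10\sqrt d$.*
2. *An edge whose segment meets a safe cell has length at most $K/2$, and one of its ends is equal or adjacent to a point of that cell.*

**Proof** If part 1 fails at $u$, then $u$ and its $k$ selected points lie in the cells within distance $20d$. These cells hold at most $k$ points, a contradiction.

For part 2, let $u$ select $v$, and let $z$ be a point of the segment in the safe cell. Admissibility and (2) imply that $u$ selects every other point $w$ with $|u-w|\le|u-v|-1$.

Suppose $|u-v|>K/2$. Choose $z'$ on the segment with $|z'-z|\le K/4$ and $|z'-v|\ge K/4$. The ball of radius $K/8$ around $z'$ lies in good cells, so it has more than $k+1$ points if $K$ is large. All of them other than $u$ must be selected, which is impossible.

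Finally, let $w$ be a data point of the safe cell. If $|w-v|\le10\sqrt d$, use part 1. Otherwise $|u-w|\le|u-v|-|z-v|+\sqrt d\le|u-v|-1$, so $w$ equals $u$ or is selected by $u$. □

The next proof is a block argument in the style of Antal and Pisztora (1996). Connectivity of cells is through faces, and $*$-connectivity also allows corners. We use the following fact (Timár, 2013, Lemma 2): if $\mathcal U$ is a connected set of cells in a box $Q$, and $H$ is a component of $Q\setminus\mathcal U$, then the cells of $H$ adjacent to $\mathcal U$ are $*$-connected.

**Lemma 2 (Regularity)** *W.h.p. $\mathbb X$ is regular.*

**Proof** Take a net of mesh 1 with $O(n)$ points. Condition 1 follows from Poisson tail bounds on this net.

Around each net point, take a box $Q$ of cells with side length about $40L$. A given set of $j$ cells is entirely unsafe with probability at most $(Cq)^{j/C}$. At most $C^j$ $*$-connected sets of size $j$ contain a given cell. Here $C$ depends only on $d$. Hence, for $k\ge k_0$, w.h.p. no box contains a $*$-connected set of $\log^2n$ unsafe cells.

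By planar duality, safe cells then cross a two-dimensional slice of $Q$. Let $\mathcal U$ be the component of safe cells in $Q$ containing this crossing, and let $H$ be a component of $Q\setminus\mathcal U$. The cells of $H$ adjacent to $\mathcal U$ are unsafe and $*$-connected, so they lie in a cube $T$ of side $O(\log^2n)$. The set $Q\setminus T$ is connected, meets $\mathcal U$, and contains none of these cells. Therefore $H\subset T$.

By Lemma 1, the data points of $\mathcal U$ are connected to each other. Call a node *large* if its component has diameter greater than $2L$. Since the sets $H$ are small, every ball of radius $L$ contains a large node.

A large node within $10L$ of the net point starts a path that travels distance $L$ inside $Q$. The segments of this path cannot stay in one set $H$, so they meet $\mathcal U$. By Lemma 1, the node is connected inside $Q$ to the points of $\mathcal U$. Any two such nodes are thus joined by $O(L^{d+1})$ edges. Chaining along a geodesic gives condition 2. □

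A point outside $\mathbb V$ lies in one of the sets $H$. The same count of unsafe sets shows that, for large $n$, the expected fraction of such points is exponentially small in $k$.

### 3.3. Lower/upper bounds

Fix an admissible graph on a regular set, and restrict all matrices to $\mathbb V$. Put $\mu=(1-\alpha)/\alpha\le2/\ell^2$ and $\mathbf H=(1+\mu)\mathbf D-\mathbf W$. The associated bilinear form is

$$\mathcal E(\phi,\psi)=\sum_{\{u,v\}}W_{uv}\bigl\{(\phi_u-\phi_v)(\psi_u-\psi_v)+\mu(\phi_u\psi_u+\phi_v\psi_v)\bigr\}.\tag{4}$$

Let $g(u,v)$ be the entries of $\mathbf H^{-1}$. Then $G_{uv}=\alpha^{-1}\sqrt{D_uD_v}\,g(u,v)$. For a point $x$ of the manifold, let $[x]$ be a nearest node of $\mathbb V$. A function of nodes is evaluated at $x$ by evaluating it at $[x]$.

**Definition 3 (Propagation cost)** *The cost from $u$ to $v$ is $a(u,v)=\log\bigl(g(v,v)/g(u,v)\bigr)$.*

Consider the walk with transition matrix $\mathbf D^{-1}\mathbf W$ that is killed with probability $1-\alpha$ at each step. It reaches $v$ from $u$ with probability $e^{-a(u,v)}$. Thus $a$ is nonnegative and satisfies the triangle inequality. Since $1\le G_{vv}\le\ell^2$,

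$$a(u,v)=-\log G_{uv}+O(\log n)=-\log g(u,v)+O(\log n).\tag{5}$$

For a function $\phi$ on $\mathbb V$, let $|\nabla_e\phi|$ be its absolute difference along the edge $e$, and let $\phi_{z,s}$ be the average of $\phi([x])$ over $B(z,s)$. Let $\rho(u,e)$ be the distance from $u$ to the nearer end of $e$.

**Lemma 3 (Deviation from an average)** *If $1\le s\le cn^{1/d}$, $u\in\mathbb V$ and $\rho(u,z)\le s+L$, then*

$$|\phi_u-\phi_{z,s}|\le\Lambda\sum_{e:\,\rho(u,e)\le\Lambda s}\frac{|\nabla_e\phi|}{(1+\rho(u,e))^{d-1}}.$$

**Proof** For $x\in B(z,s)$, regularity gives a simple path from $u$ to $[x]$ that stays within distance $\Lambda$ of the geodesic from $u$ to $x$. The sum of $|\nabla_e\phi|$ along this path bounds $|\phi_u-\phi([x])|$. In normal coordinates at $u$, the points $x$ whose geodesic passes within $\Lambda$ of $e$ lie in a cone of volume at most $\Lambda s^d(1+\rho(u,e))^{1-d}$. Averaging over $x$ proves the claim. □

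**Lemma 4 (Lower/upper bounds)** *For all $x,y$,*

$$r(x,y)/\Lambda-\Lambda\le a(x,y)\le\Lambda(1+r(x,y)).$$

**Proof** It suffices to treat distinct nodes $x,y$. Their hop distance $j$ is at least $\rho(x,y)/L$. The bound of Carne (1985) for reversible chains states that $(\mathbf S^t)_{xy}\le2e^{-j^2/2t}$. Hence

$$G_{xy}\le2\sum_{t\ge1}e^{-t/\ell^2-j^2/2t}\le2e^{-j/\ell}\sum_{t\ge1}e^{-t/2\ell^2}\le4\ell^2e^{-j/\ell}.$$

With (5), this gives the lower bound.

For the upper bound we use the logarithmic test of Moser (1961). Let $h=g(\cdot,y)$ and $\phi=\log h$. For any function $\chi$ we have $\mathcal E(h,\chi^2/h)\ge0$, and

$$(h_u-h_v)\Bigl(\frac{\chi_u^2}{h_u}-\frac{\chi_v^2}{h_v}\Bigr)=(\chi_u-\chi_v)^2-\Bigl(\chi_u\sqrt{h_v/h_u}-\chi_v\sqrt{h_u/h_v}\Bigr)^2.$$

When $\chi_u=\chi_v=1$, the last square is at least $(\phi_u-\phi_v)^2$. Given a node $w$, let $\chi$ equal 1 on $B(w,t+L)$ and decrease to 0 with slope $1/t$. For $1\le t\le\Lambda\ell$ we obtain

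$$\sum_{e:\,\rho(w,e)\le t}|\nabla_e\phi|^2\le\Lambda(t^{d-2}+\mu t^d)\le\Lambda t^{d-2}.$$

Apply Lemma 3 with $s=\max(1,c\ell)$. By Cauchy–Schwarz, each dyadic shell of radius $t$ contributes at most $\Lambda t^{1-d}(t^d\,t^{d-2})^{1/2}=\Lambda$. There are $O(\log n)$ shells. Therefore $|\phi([z])-\phi([z'])|\le\Lambda$ whenever $\rho(z,z')\le s$. Summing along a geodesic from $x$ to $y$ finishes the proof. □

In particular, moving either argument of $a$ by distance $\Lambda$ changes it by at most $\Lambda$.

**Lemma 5 (Intermediate points)** *Let $r=r(x,y)$.*

1. *For $0\le s\le r$, there is a point $z$ with $r(x,z)=s$ and $a(x,z)+a(z,y)\le a(x,y)+\Lambda$.*
2. *For $s\ge1$, there is a chain $x=z_0,\dots,z_N=y$ in which consecutive points are at $r$-distance at most $s$, all other pairs are at $r$-distance more than $s$, and*
$$N\le\Lambda(1+r/s),\qquad\sum_ia(z_{i-1},z_i)\le a(x,y)+\Lambda(1+r/s).$$

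**Proof** For part 1, if $\rho(x,y)<s\ell+L$, take $z$ on the geodesic from $x$ to $y$. Otherwise every path from $[x]$ to $[y]$ visits a node $w$ with $s\ell\le\rho(x,w)\le s\ell+L$. The strong Markov property gives

$$e^{-a(x,y)}\le\sum_we^{-a(x,w)-a(w,y)},$$

where the sum has at most $\Lambda n$ terms. Take the $w$ with the largest term, and choose $z$ on the geodesic from $x$ to $w$.

For part 2, if $s$ is below a suitable power of $\log n$, subdivide a geodesic and use Lemma 4. Otherwise apply part 1 repeatedly until the remaining distance is at most $s$. By Lemma 4, each step lowers $a(\cdot,y)$ by at least $s/\Lambda$. This bounds $N$, and hence the accumulated error. Finally, whenever two nonconsecutive points are within distance $s$, delete the points between them. By the triangle inequality the sum does not increase. □

**Lemma 6 (Locality)** *There is a power $\Lambda_*\ge L^2$ of $\log n$ with the following property. Let $R\ge1$ and $r(x,y)\le R$. Suppose two admissible graphs on regular sets have the same points in $B(x,\Lambda_*R\ell)$ and the same weighted edges at these points. Then their values of $a(x,y)$ differ by at most $\Lambda$. The graphs may lie on different manifolds matched by charts.*

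**Proof** Membership of a node in $\mathbb V$ is determined within distance $3L$. At a cost of $\Lambda$, we can therefore use the same nodes $[x],[y]$ in both graphs. By Lemma 4, either walk leaves the ball with probability at most $e^{\Lambda-\Lambda_*R/\Lambda}$. For large $\Lambda_*$, this is less than half its probability of reaching $[y]$. The probability of reaching $[y]$ without leaving the ball is the same in both graphs. □

### 3.4. Linear growth

We now consider the graph of Section 2 or the sphere model. Let $\bar a(x,y)$ be the expectation of $a(x,y)$, counted as zero on irregular sets.

We use the convex distance inequality of Talagrand (1995) in the following form. Let $\mathcal A,\mathcal A'$ be events in a product space. Suppose that every $X\in\mathcal A$ has a nonnegative Euclidean unit vector $(c_j)$ with $\sum_{j:X_j\ne X'_j}c_j\ge t$ for all $X'\in\mathcal A'$. Then $\Pr(\mathcal A)\Pr(\mathcal A')\le e^{-t^2/4}$.

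**Lemma 7 (Concentration)** *W.h.p., all $x,y$ satisfy $|a(x,y)-\bar a(x,y)|\le\Lambda(1+r(x,y))^{2/3}$.*

**Proof** By a union bound over a net, it suffices to treat one pair. Put $s=(1+r(x,y))^{1/3}$. Partition the manifold into the Voronoi regions of a maximal $s\ell$-separated set. The restrictions $\mathbb X_j$ to these regions are independent.

For a regular $\mathbb X$, take the chain of Lemma 5, so that $N\le\Lambda s^2$. Let $c_j$ count the indices $i$ for which region $j$ meets $B(z_{i-1},2\Lambda_*s\ell)$. The separation of the chain gives $c_j\le\Lambda$, and $\sum_jc_j\le\Lambda N$. Hence $\|c\|_2\le\Lambda s$.

Let $\mathbb X'$ be another regular set, with cost $a'$. If the two sets agree on the $i$-th ball, Lemma 6 gives $a'(z_{i-1},z_i)\le a(z_{i-1},z_i)+\Lambda$. Otherwise Lemma 4 gives $a'(z_{i-1},z_i)\le\Lambda s$. Therefore

$$a'(x,y)\le a(x,y)+\Lambda s^2+\Lambda s\sum_{j:\,\mathbb X_j\ne\mathbb X'_j}c_j.$$

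For any $b$, Talagrand's inequality now applies to the regular sets with $a\le b$ and those with $a\ge b+\Lambda s^2(1+t)$. Taking $t=\log n$ shows that w.h.p. $a$ is within $\Lambda s^2$ of its median. Since $0\le a\le n^2$, the same holds for $\bar a$. □

If $\Theta\le\Lambda$, then all rescaled distances are at most $\Lambda$, and Lemma 4 already gives our main estimate with $\gamma=1$. In Lemmas 8 and 11 we therefore assume that $\Theta$ exceeds a sufficiently high power of $\log n$.

**Lemma 8 (Cost on the sphere)** *In the sphere model, there is $\gamma\in[1/\Lambda,\Lambda]$ such that $|\bar a(x,y)-\gamma r(x,y)|\le\Lambda(1+r(x,y))^{2/3}$ for all $x,y$.*

**Proof** By symmetry, $\bar a(x,y)=A(r(x,y))$ for a bounded function $A\ge0$. Let $R_0$ be the $r$-diameter of the sphere, and let $1\le R\le R_0$. Fix one regular set for which the conclusion of Lemma 7 holds. In the next paragraph, $\lesssim$ allows an additive error $\Lambda R^{2/3}$.

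Let $r_1+r_2\le R$. The triangle inequality along a geodesic gives $A(r_1+r_2)\lesssim A(r_1)+A(r_2)$. Part 1 of Lemma 5 gives $A(r_1)+A(r')\lesssim A(r_1+r_2)$ for some $r'\in[r_2,2R]$. Applied to a pair at distance $r'$, it also gives $A(r_2)\lesssim A(r')$. Thus

$$|A(r_1+r_2)-A(r_1)-A(r_2)|\le E,\qquad E=\Lambda R^{2/3}.$$

Put $\delta(r)=A(r)-rA(R)/R$, and let $M$ be the supremum of $|\delta|$ on $[0,R]$. For $r\le R/2$, doubling gives $|\delta(r)|\le(M+E)/2$. For $r>R/2$, we have $|\delta(r)|\le|\delta(R-r)|+E$ because $\delta(R)=0$. Hence $M\le3E$.

In particular, the slopes $A(R)/R$ at $R$ and $R/2$ differ by at most $\Lambda R^{-1/3}$. Set $\gamma=A(R_0)/R_0$. Summing over the scales $R=2^{-i}R_0\ge1$ gives $|A(R)/R-\gamma|\le\Lambda R^{-1/3}$ at each of them. Together with $M\le3E$, this proves the estimate. Lemma 4 gives the range of $\gamma$. □

### 3.5. Changing the graph

Fix $x,y$, identified with $[x],[y]$, and put $f=g(\cdot,x)$ and $h=g(\cdot,y)$. Let $\Phi(t)=t\log t-t+1$, which is at least $(\sqrt t-1)^2$. Since $\mathbf Hf\ge0$, adjacent nodes satisfy

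$$f_v\le\frac{2D_u}{W_{uv}}f_u,\qquad|f_u-f_v|\le\Lambda f_u\sqrt{\Phi(f_v/f_u)}.\tag{6}$$

The same holds for $h$.

**Definition 4 (Influence)** *The influence of a node $u\in\mathbb V$ is*

$$J(u)=\frac{f_uh_u}{g(x,y)}\sum_vW_{uv}\bigl\{2\mu+\Phi(f_v/f_u)+\Phi(h_v/h_u)\bigr\}.$$

*Nodes outside $\mathbb V$ have influence zero.*

The next lemma shows that the total influence is controlled by the rescaled distance, however many nodes lie between $x$ and $y$.

**Lemma 9 (Total influence)** *We have*

$$\sum_uJ(u)=2+a(x,y)+a(y,x)\le\Lambda(1+r(x,y)).$$

*Consequently, changing each edge weight by at most $\delta$ within $[w_0,1]$ changes $\log g(x,y)$ by at most $\Lambda\delta(1+r(x,y))$.*

**Proof** The equation $\mathbf Hh=\mathbf e_y$ gives, by direct expansion,

$$(\mathbf H(h\log h))_u=\mathbf 1_{u=y}(1+\log h_u)-h_u\sum_vW_{uv}\{\mu+\Phi(h_v/h_u)\}.$$

Take the inner product with $f$. The left side becomes $h_x\log h_x$, and $f_y=h_x=g(x,y)$. Therefore

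$$\sum_uf_uh_u\sum_vW_{uv}\{\mu+\Phi(h_v/h_u)\}=g(x,y)(1+a(x,y)).$$

Adding the same identity with $x$ and $y$ exchanged proves the first claim.

For the second, interpolate the weights linearly. The derivative of $g(x,y)$ is $-f^T\dot{\mathbf H}h$. By (4) and (6), its absolute value is at most $\Lambda\delta\,g(x,y)\sum_uJ(u)$. □

**Lemma 10 (Local change)** *Let $\Gamma,\Gamma'$ be admissible graphs on regular sets. Let $U$ be a region of diameter at most $L$, at distance at least $10L$ from $x$ and $y$. Suppose the graphs have the same points outside $U$ and the same weighted edges, except for edges with both ends in $U$. Suppose also that the points of $\Gamma$ in $U$ induce a nonempty connected subgraph, and that, if it lies in $\mathbb V$, each of $f,h$ varies on it by a factor of at most $M$. Then*

$$\Bigl|\frac{g'(x,y)}{g(x,y)}-1\Bigr|\le\Lambda M^2\sum_{u\in U}J(u),$$

*where primes refer to $\Gamma'$, and $f,h,J$ refer to $\Gamma$.*

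**Proof** A component of either graph that avoids $U$ is a component of both. Hence $[x],[y]$ are the same in both graphs. If $\mathbb V$ avoids $U$, then $g'=g$.

Otherwise $\mathbb V$ contains all points of $\Gamma$ in $U$. It follows that $\mathbb V'$ meets $U$ and that $\mathbb V'\setminus\mathbb V\subset U$. For a function $\psi$ on $\mathbb V$ or on $\mathbb V'$, put

$$N(\psi)=\max_U\psi-\min_U\psi+\sqrt\mu\,\max_U|\psi|.$$

Extend each such function to $\mathbb V\cup\mathbb V'$ by a constant equal to one of its values in $U$. We claim that every $\psi$ on $\mathbb V'$ satisfies

$$|\psi_x-\mathcal E'(\psi,f)|\le\Lambda N(\psi)N(f),\qquad|\psi_y-\mathcal E'(\psi,h)|\le\Lambda N(\psi)N(h).\tag{7}$$

Since $\psi_x=\mathcal E(\psi,f)$, we compare the two sums (4). All terms cancel except those of two kinds of edges.

- Edges with both ends in $U$. There are at most $\Lambda$ of these, and each contributes $O(N(\psi)N(f))$.
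- Common edges with both ends in $\mathbb V\setminus\mathbb V'$. They belong to small components of $\Gamma'$ that meet $U$, so there are at most $\Lambda$ of them. On their ends $\psi$ is constant. Also $f\le\max_Uf$ there, because every path of $\Gamma$ from such a node to $x$ visits $U$. Each again contributes $O(N(\psi)N(f))$.

This proves (7), the argument for $h$ being the same.

Regularity of $\Gamma'$ gives $N(\psi)^2\le\Lambda\mathcal E'(\psi,\psi)$. Let $f'=g'(\cdot,x)$ and take $\psi=f'-f$ on $\mathbb V'$. Then $\mathcal E'(\psi,\psi)=\psi_x-\mathcal E'(\psi,f)$, so (7) yields $N(\psi)\le\Lambda N(f)$. Hence $N(f')\le\Lambda N(f)$. Using (7) once more,

$$|g'(x,y)-g(x,y)|=|f'_y-\mathcal E'(f',h)|\le\Lambda N(f)N(h).$$

Finally, sum (6) along paths inside $U$. This bounds $N(f)N(h)$ by

$$\Lambda\max_Uf\,\max_Uh\sum_{u\in U}\sum_vW_{uv}\{2\mu+\Phi(f_v/f_u)+\Phi(h_v/h_u)\},$$

which is at most $\Lambda M^2g(x,y)\sum_{u\in U}J(u)$. □

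We can now transfer the rate $\gamma$ from the sphere to $\mathcal M$.

**Lemma 11 (Cost on the manifold)** *If $x,y\in\mathcal M$, $r(x,y)\le R$ and $1\le R\le C\Theta^{1/4}$, then $|\bar a(x,y)-\gamma r(x,y)|\le\Lambda R^{2/3}$.*

**Proof** Put $t=4\Lambda_*R\ell$ and $\eta=t/n^{1/d}$. Our assumptions give $\eta\le\Lambda R^{-3}$ and $\eta\le L^{-4}$. Use volume-preserving charts to identify the chart ball of radius $3t$ around $x$ with a region of the sphere. Couple the two Poisson processes to agree there. Let $\mathcal B$ be the set of cells that meet the chart ball of radius $t$.

*Interpolation.* For $\omega\subset\mathcal B$, define a graph $\Gamma_\omega$ on the sphere as follows. Points in cells of $\omega$ select their $k$ nearest points of the common region according to the Euclidean norm on $\mathcal M$. All other points select according to the sphere distance. Weights are given by (3). On a regular set, all these graphs are admissible by (2). Let $Z(\omega)=\log g(x,y)$ in $\Gamma_\omega$, with $Z=0$ on irregular sets. By (5) and Lemma 4, $|Z|\le\Lambda R$.

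The graph $\Gamma_\emptyset$ is the sphere model. Within radius $t/2$, the graph $\Gamma_{\mathcal B}$ has the same edges as the graph on $\mathcal M$, and the weights differ by $O(\eta)$. Lemmas 6 and 9 therefore give $|\bar a(x,y)+\mathbb EZ(\mathcal B)|\le\Lambda$. The rescaled distances between $x$ and $y$ on the two spaces differ by $O(\eta R)$. By Lemma 8, it remains to prove

$$|\mathbb EZ(\mathcal B)-\mathbb EZ(\emptyset)|\le\Lambda R^{2/3}.\tag{8}$$

Include each cell in $\omega$ independently with probability $\theta$. Differentiating the product measure, as in Russo (1981), gives

$$\frac{d}{d\theta}\mathbb EZ(\omega)=\sum_{b\in\mathcal B}\mathbb E\Delta_b,\qquad\Delta_b=Z(\omega\cup\{b\})-Z(\omega\setminus\{b\}).$$

If $\Delta_b\ne0$, some point $u\in b$ has points $v,w$ selected by only the first and only the second rule, respectively. By (2), $|u-v|/|u-w|=1+O(\eta)$. Call such a triple a *near tie*. The expected number of near ties within distance $2L$ of $b$ is at most $\Lambda\eta$. The cells within $20L$ of $x$ or $y$ thus contribute at most $\Lambda\eta R$ in total.

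For the other cells, we must separate the near tie from the influence of the cell, since the two are correlated. We do this by resampling.

*Resampling.* Let $\mathcal C$ consist of $b$ and all bad cells reachable from $b$ by jumps of length at most $8K$ through bad cells. The event $|\mathcal C|>\log^2n$ is negligible, as in Lemma 2. Fix a possible value of $\mathcal C$ with $j\le\log^2n$ cells, and let $\mathcal C_i$ be the union of the cells within distance $iK$ of it. In this step and the next, $C_1$ denotes constants depending only on $d$ and $\tau$.

Obtain $\widetilde{\mathbb X}$ from $\mathbb X$ by resampling the cells of $\mathcal C_2$, conditioned to be good. Let $\widetilde\Gamma$ be the graph $\Gamma_\omega$ on $\widetilde{\mathbb X}$. Suppose that the fixed value of $\mathcal C$ occurs and that both sets are regular.

The cells of $\mathcal C_7\setminus\mathcal C_1$ are safe in both sets. By Lemma 1, an edge with one end in $\mathcal C_i$ has its other end in $\mathcal C_{i+1}$, for $i=1,2,3$. This has two consequences. First, a near tie responsible for $\Delta_b\ne0$ lies in $\mathcal C_2$. Second, points outside $\mathcal C_3$ make the same selections in $\widetilde\Gamma$, $\Gamma_{\omega\cup\{b\}}$ and $\Gamma_{\omega\setminus\{b\}}$. These graphs therefore differ only inside $U=\mathcal C_4$.

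In $\widetilde{\mathbb X}$, the region $U$ is a connected union of at most $C_1j$ safe cells. By Lemma 1, its points have degree at most $C_1k$ and are joined inside $U$ by paths of at most $C_1j$ edges. By (6), Lemma 10 applies to $\Gamma=\widetilde\Gamma$ with $M=(C_1k)^{C_1j}$.

Let $J_b$ be the total influence within distance $L$ of $b$ in $\Gamma_\omega$, counted as zero on irregular sets. Define $\widetilde J_b$ likewise in $\widetilde\Gamma$. Then

$$|\Delta_b|\le\Lambda RM^2\widetilde J_b.\tag{9}$$

Indeed, if the bound in Lemma 10 is at most $1/2$, apply it to both graphs and take logarithms. Otherwise use $|Z|\le\Lambda R$.

*Summation.* The cells of $\mathcal C\setminus\{b\}$ are all bad, and $\mathcal C_2$ contains a near tie, with probability at most

$$\min(q^{j-1},\Lambda\eta)\le\Lambda\sqrt\eta\,q^{(j-1)/2}.$$

This event depends only on $\mathbb X\cap\mathcal C_2$, so it is independent of $\widetilde\Gamma$. The law of $\widetilde{\mathbb X}$ is that of $\mathbb X$ conditioned on an event of probability at least $C_1^{-j}$. Hence $\mathbb E\widetilde J_b\le C_1^j\,\mathbb EJ_b$, and the probability of irregularity grows by at most the same factor.

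There are at most $C_1^j$ choices of $\mathcal C$. Since $q\le2e^{-\kappa k/10}$, the series $\sum_j(C_1k)^{C_1j}q^{(j-1)/2}$ converges for $k\ge k_0$. Summing (9) over $\mathcal C$ gives

$$\mathbb E|\Delta_b|\le\Lambda R\sqrt\eta\;\mathbb EJ_b+n^{-2},$$

where the last term covers the negligible events. Lemma 9 gives $\sum_bJ_b\le\Lambda R$. The derivative in $\theta$ is therefore at most $\Lambda(1+R^2\sqrt\eta)\le\Lambda R^{1/2}$ in absolute value. Integrating over $\theta$ proves (8). □

### 3.6. Theoretical analyses

We return to the sample of exactly $n$ points on $\mathcal M$.

**Theorem 1 (Scores)** *For each $\alpha\in[1/2,\,1-n^{-2/d}]$ there is a nonrandom $\gamma\in[1/\Lambda,\Lambda]$ such that w.h.p. all $u,v\in\mathbb V$ satisfy*

$$|\log G_{uv}+\gamma\,r(u,v)|\le\Lambda(1+r(u,v))^{11/12}.$$

**Proof** The case $\Theta\le\Lambda$ was settled before Lemma 8. Otherwise, work on the w.h.p. event of Lemmas 2 and 7. Let $r=r(u,v)\le C\Theta$ and $s=(1+r)^{1/4}$. By Lemmas 7 and 11, every pair $z,z'$ with $r(z,z')\le s$ satisfies

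$$|a(z,z')-\gamma r(z,z')|\le\Lambda s^{2/3}.$$

Divide a geodesic from $u$ to $v$ into at most $1+r/s$ such pieces. The triangle inequality gives $a(u,v)\le\gamma r+\Lambda(1+r/s)s^{2/3}$. Conversely, the chain of Lemma 5 has total $r$-length at least $r$, so $a(u,v)\ge\gamma r-\Lambda(1+r/s)s^{2/3}$. Both errors are at most $\Lambda(1+r)^{11/12}$. Now apply (5). □

The next theorem permits any number of classes and any labeled set, even one chosen after the graph is seen.

**Theorem 2 (Labeling results)** *W.h.p. the following holds for every labeled set that meets $\mathbb V$ and every $u\in\mathbb V$. Let $v_*$ be a labeled point of $\mathbb V$ nearest to $u$ in $\rho$, with label $j_*$, and put $r_*=r(u,v_*)$. If label $j$ occurs at no labeled point $v\in\mathbb V$ with*

$$r(u,v)\le r_*+\Lambda(1+r_*)^{11/12},\tag{10}$$

*then $F_{uj}\le F_{uj_*}/n$. In particular, $\hat y(u)$ is the label of a point satisfying (10).*

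**Proof** Let $v\in\mathbb V$ violate (10), and put $r=r(u,v)$. Theorem 1 gives

$$\log\frac{G_{uv_*}}{G_{uv}}\ge\gamma(r-r_*)-\Lambda(1+r_*)^{11/12}-\Lambda(r-r_*)^{11/12}.$$

This is at least $2\log n$ if the power of $\log n$ in (10) is high enough. Sum over the points with label $j$, noting that points outside $\mathbb V$ contribute zero. □

Now let the pairs $(x_i,y_i)$ be independent and identically distributed, with finitely many classes and Lipschitz class probabilities $\pi_j(x)=\Pr(y=j\mid x)$. Let $1\le m\le n/2$, and let $u=x_n$ be an unlabeled test point. Recall that $\xi=(n/m)^{1/d}/\ell$.

**Theorem 3 (Threshold)**

1. *Except with probability $\Lambda\xi^{-1/12}$, the following holds. If $\mathbb V$ contains $u$ and a labeled point, then $\hat y(u)$ is the label of the $\rho$-nearest labeled point of $\mathbb V$, and its score is at least $n$ times every other score. Except with further probability $\Lambda m^{-1/d}$, that point is also the nearest in the Euclidean norm.*
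2. *The excess risk on the giant component satisfies*
$$\mathbb E\Bigl[\mathbf 1_{u\in\mathbb V}\bigl(\max_j\pi_j(u)-\pi_{\hat y(u)}(u)\bigr)\Bigr]\le\Lambda\bigl(\xi^{1/2}+\xi^{-1}m^{-1/d}\bigr).$$

**Proof** *Part 1.* Each bound is trivial unless it is below 1, so assume that it is. Let $T=\Lambda(n/m)^{1/d}$. On a regular set, $B(u,T)$ either covers $\mathcal M$ or contains at least $(n/m)\log^2n$ nodes of $\mathbb V$ other than $u$. Given $u$ and the unordered sample, the labeled set is a uniform $m$-subset of the other points. Thus w.h.p. $\rho(u,v_*)\le T$ whenever $v_*$ exists.

Let $\Delta\le T$, and consider ordered pairs of distinct labeled points with $\rho(u,v)\le T$ and $0\le\rho(u,v')-\rho(u,v)\le\Delta$. Their expected number is at most

$$C(m/n)^2T^{2d-1}\Delta\le\Lambda\Delta/T.$$

Take $\Delta=\Lambda\ell(1+T/\ell)^{11/12}$, so that $\Delta/T\le\Lambda\xi^{-1/12}$. If there is no such pair, only $v_*$ satisfies (10), and Theorem 2 applies. For the Euclidean statement take $\Delta=CT^2/n^{1/d}$, so that $\Delta/T\le\Lambda m^{-1/d}$. Then use (2), together with the global equivalence of Euclidean and geodesic distances on $\mathcal M$.

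*Part 2.* We may assume $\xi\le1$ and $\Theta=\xi m^{1/d}\ge L$. Condition on the unordered sample, assume that it is regular, and restrict to $\mathbb V$. Put $s=\ell\sqrt\xi$, which lies in $[1,n^{1/d}/L]$.

Take a net of mesh $s$ with $O(n/s^d)$ points $z$. The kernel in Lemma 3 has row and column sums at most $\Lambda s$. If all averages $\phi_{z,s}$ vanish, the Schur test therefore gives

$$\sum_v\phi_v^2\le\Lambda s^2\sum_e|\nabla_e\phi|^2.$$

By the min-max principle, $\mathbf I-\mathbf S$ has $O(n/s^d)$ eigenvalues below $1/(\Lambda s^2)$. Let $\mathbf Q=(\mathbf I+\mathbf S)/2$. For some $t_0\le\Lambda s^2$ and all $t\ge t_0$, its powers have Frobenius norm $\|\mathbf Q^t\|_F^2\le Cn/s^d$. Also, $\mathbf Q^t$ is nonnegative with row sums in $[1/\Lambda,\Lambda]$, and

$$(1-\alpha)\mathbf G=(1-\beta)\sum_{t\ge0}\beta^t\mathbf Q^t,\qquad\beta=\frac{2\alpha}{1+\alpha}.$$

Fix $j$ and put $\zeta_v=(n/m)Y_{vj}-\pi_j(v)$. These variables have mean zero, absolute mean at most 2, variance at most $n/m$, and nonpositive covariances. Hence $n^{-1}\mathbb E\|\mathbf Q^t\zeta\|_1\le\Lambda$ for all $t$. For $t\ge t_0$, the same quantity is at most

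$$(\|\mathbf Q^t\|_F^2/m)^{1/2}\le C\xi^{d/4}.$$

The terms $t<t_0$ have total weight at most $\Lambda s^2/\ell^2=\Lambda\xi$. Therefore $n^{-1}\mathbb E\|(1-\alpha)\mathbf G\zeta\|_1\le\Lambda\xi^{1/2}$.

By Lemma 4, $G_{vw}\le n^{-3}$ when $\rho(v,w)>\Lambda\ell$. Within that distance, $\pi_j$ varies by at most $\Lambda/\Theta$. It follows that $(n/m)F_{vj}/\sum_wG_{vw}$ estimates $\pi_j(v)$ with total expected error at most $\Lambda n(\xi^{1/2}+1/\Theta)$ over $v\in\mathbb V$. The excess risk at a node is at most twice its largest estimation error. At least half of the points are unlabeled, and these are exchangeable, so the claim follows. □

## 4. Evaluation

We now use the theorems to examine the two expectations described in Section 1. In the corollaries, $\alpha\in[1/2,1)$ is fixed.

### 4.1. Efficiency

**Corollary 1 (Number of iterations)** *Let $m\le n/\log^Cn$ for a sufficiently large $C$, and consider the event that $\mathbb V$ contains a labeled point. After $\Lambda(n/m)^{1/d}$ iterations, the lower and upper bounds of Fujiwara and Irie determine the labels of all but $o(n)$ unlabeled nodes of $\mathbb V$, in expectation. After $(n/m)^{1/d}/L^2$ iterations, only $o(n)$ nodes have received a nonzero propagation score, in expectation.*

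**Proof** After $t$ iterations, their bounds (Definitions 1 and 2 of their paper) differ by $O(n^2\alpha^t)$. Consider a node covered by part 1 of Theorem 3. Its proof and Lemma 4 show that the top score is at least $\exp(-\Lambda(n/m)^{1/d})$, and it exceeds the other scores by a factor $n$. The bounds therefore separate after $\Lambda(n/m)^{1/d}$ iterations.

Conversely, $t$ iterations reach only nodes within distance $tL$ of a labeled point. An unlabeled node is that close with probability at most $Cm(tL)^d/n$. □

Thus the number of iterations needed for almost all nodes is $(n/m)^{1/d}$ up to logarithmic factors. The corollary does not bound the time spent on the remaining $o(n)$ nodes.

### 4.2. Effectiveness

**Corollary 2 (Risk)** *If $\log^Cn\le m\le n/\log^Cn$ for a sufficiently large $C$, then*

$$\Pr\bigl(x_n\in\mathbb V,\ \hat y(x_n)\ne y_n\bigr)=\mathbb E\Bigl[\mathbf 1_{x_n\in\mathbb V}\Bigl(1-\sum_j\pi_j(x_n)^2\Bigr)\Bigr]+o(1).$$

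**Proof** By Theorem 3, we may replace $\hat y(x_n)$ by the label of $v_*$. Given the points, that label is independent of $y_n$ and has distribution $\pi(v_*)$. W.h.p. this distribution differs from $\pi(x_n)$ by at most $\Lambda m^{-1/d}$. □

This is the nearest neighbor risk of Cover and Hart (1967). Its integrand exceeds the Bayes error wherever the positive class probabilities are unequal. Part 2 of Theorem 3 gives the Bayes risk as soon as $\xi$ is a sufficiently small inverse power of $\log n$ and $m$ is large enough. The threshold $1-\alpha\approx(m/n)^{2/d}$ is therefore sharp up to logarithmic factors.

When $m$ is bounded, the unlabeled points do affect the limit, through the metric $p^{1/d}ds$. This metric makes regions of low density short, so labels cross the gaps between clusters easily.

**Corollary 3 (Two clusters)** *Fix $m\ge2$ and $\varepsilon>0$. There is a smooth positive density on a flat two-dimensional torus with the following properties. It has two clusters, each of mass at least $1/2-\varepsilon$, whose Euclidean separation exceeds their diameters. For all large $n$, with probability at least $1-\varepsilon$, either $\mathbb V$ has no labeled point or all but $\varepsilon n$ nodes of $\mathbb V$ receive the same label.*

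**Proof** Take two distant $1\times w$ rectangles on a large flat torus in $\mathbb R^4$. For a point $x$ in a rectangle, let $e(x)$ be its distance to the boundary. Let $p$ be proportional to $\delta+\chi$, where $0\le\chi\le1$ is smooth, vanishes outside the rectangles, and equals 1 where $e\ge\delta$.

As $\delta\to0$, travel outside the rectangles becomes free. A path from $x$ to $v$ either stays in $\{e\ge\delta\}$ or has length at least $e(x)+e(v)-2\delta$ in that set. The distance with length element $(\delta+\chi)^{1/2}ds$ therefore converges, uniformly on the rectangles, to

$$\min\{|x-v|,\ e(x)+e(v)\},$$

where $|x-v|$ is the flat distance. Since $e\le w/2$, the second term is the minimum when $|x-v|>w$.

The points within distance $w$ of a labeled point have mass $O(mw)$ for small $\delta$. For every other point of either rectangle, the nearest labeled point of $\mathbb V$ in the limiting distance is the one with the smallest $e(v)$.

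Choose $w$ small, and then $\delta_0>0$, so that for all small $\delta$ the following has probability at least $1-\varepsilon/2$: all labeled points lie in the rectangles, and their values of $e$ differ by at least $\delta_0$. Finally choose $\delta$ so that the distances are within $\delta_0/4$ of their limits. The gaps in $r$ are then of order $n^{1/2}$, while the tolerance in (10) is $\Lambda n^{11/24}$. Theorem 2 completes the proof. □

Suppose the two clusters are the two classes, all labeled points lie in them, and each cluster has one. The Euclidean nearest neighbor rule then makes no error on the clusters. Exact label propagation, given enough unlabeled data, returns an almost constant labeling.

## 5. Conclusions

We determined the large-sample labels of label propagation on $k$-NN graphs with fixed $k$. Above the threshold $1-\alpha\approx(m/n)^{2/d}$, the optimal solution is a nearest neighbor rule in the metric $p^{1/d}ds$. Below it, and down to $1-\alpha\approx n^{-2/d}$, the solution averages many labels and attains the Bayes risk on the giant component. To keep this averaging as unlabeled data are added, $\alpha$ must tend to 1.

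The results are asymptotic, and we have not optimized $k_0$, the exponent $11/12$, or the powers of $\log n$. They do not cover manifolds with boundary, a global bandwidth that shrinks with $n$, or graphs with negative weights.

## References

Alamgir, M. and von Luxburg, U. Shortest Path Distance in Random k-Nearest Neighbor Graphs. In *ICML*, 2012.

Antal, P. and Pisztora, A. On the Chemical Distance for Supercritical Bernoulli Percolation. *Annals of Probability*, 24, 1996.

Armstrong, S. and Venkatraman, R. Quantitative Homogenization and Large-Scale Regularity of Poisson Point Clouds. arXiv preprint, 2023.

Calder, J., Cook, B., Thorpe, M., and Slepčev, D. Poisson Learning: Graph Based Semi-Supervised Learning at Very Low Label Rates. In *ICML*, 2020.

Calder, J., Slepčev, D., and Thorpe, M. Rates of Convergence for Laplacian Semi-Supervised Learning with Low Labeling Rates. *Research in the Mathematical Sciences*, 10, 2023.

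Carne, T. K. A Transmutation Formula for Markov Chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

Cover, T. and Hart, P. Nearest Neighbor Pattern Classification. *IEEE Transactions on Information Theory*, 13, 1967.

Dubin, K., Gorski, C., and Michelen, M. The Geometry of the Giant Component of Random Geometric Graphs. arXiv:2606.01627, 2026.

Fujiwara, Y. and Irie, G. Efficient Label Propagation. In *ICML*, 2014.

Hashimoto, T. B., Sun, Y., and Jaakkola, T. S. From Random Walks to Distances on Unweighted Graphs. In *NIPS*, 2015.

Howard, C. D. and Newman, C. M. Geodesics and Spanning Trees for Euclidean First-Passage Percolation. *Annals of Probability*, 29, 2001.

Hwang, S. J., Damelin, S. B., and Hero, A. O. Shortest Path through Random Points. *Annals of Applied Probability*, 26, 2016.

Moser, J. On Harnack's Theorem for Elliptic Differential Equations. *Communications on Pure and Applied Mathematics*, 14, 1961.

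Nadler, B., Srebro, N., and Zhou, X. Semi-Supervised Learning with the Graph Laplacian: The Limit of Infinite Unlabelled Data. In *NIPS*, 2009.

Russo, L. On the Critical Percolation Probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 1981.

Sznitman, A.-S. *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

Talagrand, M. Concentration of Measure and Isoperimetric Inequalities in Product Spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

Timár, Á. Boundary-Connectivity via Graph Theory. *Proceedings of the American Mathematical Society*, 141, 2013.

Varadhan, S. R. S. On the Behavior of the Fundamental Solution of the Heat Equation with Variable Coefficients. *Communications on Pure and Applied Mathematics*, 20, 1967.

Zelnik-Manor, L. and Perona, P. Self-Tuning Spectral Clustering. In *NIPS*, 2004.

Zerner, M. P. W. Directional Decay of the Green's Function for a Random Nonnegative Potential on $\mathbb Z^d$. *Annals of Applied Probability*, 8, 1998.

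Zhou, D., Bousquet, O., Lal, T. N., Weston, J., and Schölkopf, B. Learning with Local and Global Consistency. In *NIPS*, 2003.
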